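# Tight Horizon Dependence for Differentially Private Continual Counting and Histograms with Few Fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private continual release of the $d$ column sums of a stream of $T$ rows in which consecutive rows differ at most $K$ times. Henzinger, Sricharan and Steiner achieve error $O((d\log^2(dK)+\log T)/\epsilon)$ under pure differential privacy. We determine how far the $\log T$ term can be reduced under the usual relaxations of privacy. Let $T$ be large and known, and let $T^{-1/5}\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. Up to constant factors, the best possible replacement for $\log T$ is

- $\min\{\sqrt{K\log T},\ \log T/\sqrt{\log\log T}\}$ under $\epsilon^2$-zero-concentrated privacy (zCDP),
- $\min\{\log T,\ K\log(1+\epsilon/(K\delta))\}$ under $(\epsilon,\delta)$-privacy with $\delta\le\epsilon$,
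- $K\log(1+\log T/(K\log\log T))$ under Rényi privacy of order $1/\epsilon$ and budget $\epsilon$.

For $d=1$, these bounds and a known lower bound for dense streams determine the optimal expected $\ell_\infty$-error, up to constant factors, for every $K$. We also give a zCDP mechanism for monotone histogram queries on insertions-only streams. Its error is polylogarithmic in the largest query output, plus an additive term of order $\log T/(\epsilon\sqrt{\log\log T})$ that cannot be improved.

## 1 Introduction

Private running sums are used in monitoring, online learning and private optimization. Their worst-case cost is now understood: the binary tree mechanism [DNPR10, CSS11] is asymptotically optimal [BDL26, HL26]. Many streams are far from the worst case, however. A monitored system may produce the same report for a long time, with occasional bursts of activity. The error on such a stream should depend mainly on the amount of activity and as little as possible on the length of the stream.

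**Definition 1 (Continual histogram).** Rows $x^1,\dots,x^T\in\chi^d$ arrive one at a time, where $\chi=\{0,1\}$ (*insertions-only*) or $\chi=\{-1,0,1\}$ (*turnstile*). After row $t$, the mechanism publishes an estimate of $x^1+\dots+x^t$. Its *error* is the largest absolute deviation over all times and columns. The case $d=1$ is *continual counting*. A *fluctuation* is an index $t$ with $x^t\ne x^{t+1}$.

Two streams are *neighbors* if they differ in a single row. Streams are fixed in advance. Privacy must hold for all neighbors, regardless of their number of fluctuations.

### Motivating Questions

We suppress the dependence on $\epsilon$ in this discussion. Dwork et al. [DNRR15] count a binary stream with $n$ ones with error $O(\log^2n+\log T)$. Henzinger, Sricharan and Steiner [HSS23] obtain $O(d\log^2(dK)+\log T)$ for turnstile histograms with $K$ fluctuations, and an analogous bound for monotone queries with small output. Each bound has two parts. The *dense term* is the error of a binary tree with about $n$ or $K$ leaves. The *horizon term*, $\log T$, pays for deciding when to update the tree.

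Under pure privacy, a single burst of ones already forces the horizon term. The mechanisms of [HSS23] keep this term under approximate privacy, where a single burst no longer forces it.

> **What is the optimal horizon term for streams with $K$ fluctuations when privacy is not pure?**

For sparse streams, Cohen et al. [CLNSS24] prove a lower bound of $\Omega(\min\{n,\log T\})$ under approximate privacy with small $\delta$. Their theorem does not cover zCDP with a constant budget, the usual guarantee for counting with Gaussian noise.

> **Is error $\Omega(\log T)$ unavoidable for sparse streams and small query outputs under zCDP?**

We answer the first question with a single formula that covers a family of privacy definitions. The answer to the second is no.

### Prior Work

The $\Omega(\log T)$ bound for pure privacy is the packing argument of [DNPR10]. Under zCDP, that argument gives only $\Omega(\sqrt{\log T})$; see [BS16]. The bound of [CLNSS24] assumes $(0.1,\delta)$-privacy with $\delta\le1/(100n)$. That paper also observes that a single threshold can be monitored with error $O(1/\delta)$ by releasing a random sample. The bounds of [BDL26, HL26] apply even offline, and they account for the dense term.

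Our lower bound builds on the nested-interval construction of [CLNSS24]. We insert runs of ones instead of single ones and cut each interval into many pieces instead of two.

Our mechanisms keep the architecture of [DNRR15, HSS23], in which a private partition of time feeds a black-box histogram. Predicting the slope of the histogram and reusing the black box's output to track nonlinear queries are ideas of [HSS23]. What is new is the rule that produces the partition, and its analysis.

**Table 1.** Optimal counting error with $K$ fluctuations is $\Theta((D+Z)/\epsilon)$ under the assumptions of Theorem 1. Here $L=\ln T$, and the rate is explained in Definition 2. The first row follows from earlier work. The bounds of [DNRR15, HSS23] have a horizon term of at least $L$.

| Privacy | Rate $I(p)$ for $p\le\frac12$ | Dense term $D$ | Horizon term $Z$ |
|---|---|---|---|
| $\epsilon$-dp | $\epsilon p$ | $\ln^2(2K)$ | $L$ |
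| $(\epsilon,\delta)$-dp | $\epsilon p+\delta$ | $\ln^{3/2}(2K)\sqrt{\min\{\ln(2K),\ln\frac{e\epsilon}{\delta}\}}$ | $\min\{L,\ K\ln(1+\frac{\epsilon}{K\delta})\}$ |
| $\epsilon^2$-zCDP | $\epsilon p\sqrt{\ln(e/p)}$ | $\ln^{3/2}(2K)$ | $\min\{\sqrt{KL},\ L/\sqrt{\ln L}\}$ |
| $(1/\epsilon,\epsilon)$-Rényi dp | $\epsilon p\ln(e/p)$ | $\ln^{3/2}(2K)$ | $K\ln(1+\frac{L}{K\ln L})$ |

## 2 Our Results

Throughout, $L=\ln T\ge8$. The constants $\epsilon_0>0$ and $T_0$, and all constants hidden in asymptotic notation, are absolute. Unlike those of [HSS23], our mechanisms are given $T$.

**Theorem 1.** *Let $T\ge T_0$, $T^{-1/5}\le\epsilon\le\epsilon_0$, $0<\delta\le\epsilon$ and $1\le K<T$. Fix a row of Table 1, and measure a mechanism by its worst expected error over streams with at most $K$ fluctuations.*

1. *For $d=1$, the optimal error is $\Theta((D+Z)/\epsilon)$.*
2. *For every $d$, every mechanism has error $\Omega(Z/\epsilon)$. A mechanism that is not given $K$ achieves $O((d\ln^2(2dK)+Z)/\epsilon)$ in the first two rows and $O((\sqrt d\ln^{3/2}(2dK)+Z)/\epsilon)$ in the last two.*

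*The upper bounds hold for turnstile streams and the lower bounds for insertions-only streams.*

A binary stream with $n$ ones has at most $2n$ fluctuations. For fixed $\epsilon$, its error under zCDP is therefore $o(\log T)$ whenever $\log n=o(\log^{2/3}T)$.

We derive Theorem 1 from two general statements. They describe a privacy definition by how fast it allows the probability of an event to change.

**Definition 2 (Rate).** A *rate* is a nonzero, continuous, concave, nondecreasing function $I:[0,\infty)\to[0,1/8]$ that is constant on $[1/2,\infty)$. For $p,q\in[0,1]$ and for distributions $P,Q$, let
$$\Delta(p,q)=\left|\int_p^q\frac{dy}{I(\min\{y,1-y\})}\right|,\qquad \Delta(P,Q)=\sup_A\Delta(P(A),Q(A)).$$
A mechanism is *$a$-private* for $I$ if its output distributions on any two neighbors are at distance at most $a$.

This is $f$-differential privacy [DRS22] for the trade-off functions of symmetric log-concave noise, a class studied in [AD22]. Given a rate, define
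$$w(s)=\int_{e^{-s}/L}^{(1+s)/L}\frac{dp}{I(p)},\qquad\qquad \Lambda(K)=\max_{k\in\{1,\dots,K\}}k\,\lfloor w(L/k)\rfloor .$$
Informally, a burst of $w(s)$ rows lets a private mechanism narrow down the time at which it reacts by a factor of about $e^s$. With $k$ bursts it must gain a factor of $T$ in total, which takes $k\,w(L/k)$ rows.

**Upper bound.** Our histogram mechanism uses a private mechanism for dense streams as a black box (Definition 3).

**Theorem 2.** *Fix a rate and a black box with error bound $\mathrm{err}$. Mechanism 2 is $5$-private. For every $K\ge1$, its expected error on turnstile streams with at most $K$ fluctuations is $O(\mathrm{err}(K)+\Lambda(K))$. It is not given $K$.*

**Lower bound.** The term $\Lambda(K)$ is necessary.

**Theorem 3.** *Fix a rate with $w(L)\le T^{1/4}$, and let $K\ge1$. For every $1$-private continual counting mechanism, there is a binary stream with at most $K$ fluctuations on which the error is at least $\Lambda(K)/256$ with probability at least $3/8$.*

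The privacy levels in these two theorems differ by a factor of $5$. For the rates of Table 1, this affects only the constants in the error.

**Histogram queries.** Following [HSS23], a *monotone histogram query* is a function $q:\mathbb N^d\to\mathbb R_{\ge0}$ of the column sums that is nondecreasing in each coordinate and $1$-Lipschitz in $\ell_\infty$. The minimum and the median column sum are examples. Their values can be small even when the stream fluctuates at every step.

**Theorem 4.** *Let $0<\epsilon\le\epsilon_0$ and $0<\beta\le1/3$. There is an $\epsilon^2$-zCDP mechanism that answers $m$ monotone histogram queries at all times of an insertions-only stream and, with probability at least $1-\beta$, has error*
$$O\left(\frac1\epsilon\left(\sqrt d\,\ln^{3/2}\frac{dm(q^*+1)}{\beta}+\frac{\ln T}{\sqrt{\ln\ln T}}\right)\right).$$
*Here $q^*$ is the largest query output, which is not given to the mechanism.*

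For $T\ge T_0$ and $\epsilon\ge T^{-1/5}$, the last term is necessary even when $d=m=1$ and $q^*$ has the same order as that term (Appendix D).

## 3 Preliminaries

**Privacy definitions.** Let $P,Q$ range over the output distributions on neighboring streams. A mechanism is $(\epsilon,\delta)$-dp if $Q(A)\le e^\epsilon P(A)+\delta$ for all events $A$, and $\epsilon$-dp if this holds with $\delta=0$. Write $D_\alpha(Q\Vert P)=\frac1{\alpha-1}\ln\mathbb E_Q[(dQ/dP)^{\alpha-1}]$. A mechanism is $\rho$-zCDP [BS16] if $D_\alpha\le\rho\alpha$ for all $\alpha>1$. It is $(\alpha,B)$-Rényi dp [Mir17] if $D_\alpha\le B$.

Let $\Gamma_a(p)=\max\{q\in[p,1]:\Delta(p,q)\le a\}$.

**Lemma 3.1.** *The distance $\Delta$ satisfies the triangle inequality and has the following properties.*

1. *If $\Delta(P_y,Q_y)\le a$ for all $y$, then the mixtures over any common distribution of $y$ are at distance at most $a$.*
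2. *Randomized post-processing does not increase $\Delta$.*
3. *If two joint distributions have first marginals at distance at most $a$, and their conditional distributions given the first component are always at distance at most $b$, then they are at distance at most $a+b$.*

*Proof.* The triangle inequality and deterministic post-processing are immediate. The function $\tilde I(p)=I(\min\{p,1-p\})$ is concave. Where $p>0$ and $\Gamma_a(p)<1$,
$$\Gamma_a'(p)=\frac{\tilde I(\Gamma_a(p))}{\tilde I(p)}=\exp\int_0^a\tilde I'(\Gamma_u(p))\,du,$$
which is nonincreasing in $p$. Also, $\Gamma_a$ is nondecreasing and stays constant once it reaches $1$. Hence it is concave.

The condition $\Delta(p,q)\le a$ says that $q\le\Gamma_a(p)$ and $p\le\Gamma_a(q)$, so Jensen's inequality gives (1). Mixing over the coins of the post-processing gives (2). For (3), change the marginal using (2), and then the conditional distributions using (1). ∎

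**Lemma 3.2.** *The function $w$ is a concave increasing bijection of $[0,\infty)$, and $w(s)\ge8s/L$. Consequently $w(L)\le2\Lambda(K)$, and $k\,w(L/k)$ is nondecreasing in $k$ and at most $Lw'(0)=2/I(1/L)$.*

*Proof.* Concavity of $I$ and $I(0)\ge0$ imply that $p/I(p)$ is nondecreasing. Both terms of
$$w'(s)=\frac{e^{-s}/L}{I(e^{-s}/L)}+\frac{1/L}{I((1+s)/L)}$$
are therefore nonincreasing, and the second is at least $8/L$. The remaining claims follow from $w(0)=0$ and $\Lambda(K)\ge\lfloor w(L)\rfloor\ge8$. ∎

**Definition 3 (Black box).** A *black box* $H$ releases, online, the prefix sums of a sequence of vectors in $\mathbb Z^d$. It is $1$-private with respect to changing one vector by at most $2$ in $\ell_\infty$. On every input, the expected largest error among its first $j$ outputs is at most $\mathrm{err}(j)$, where $\mathrm{err}(j)$ is nondecreasing and $\mathrm{err}(j)/j$ is nonincreasing.

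**Fact 1 (Binary tree mechanism [DNPR10, CSS11, JRSS23, DMRST22]).** *For the inputs and neighbor relation of Definition 3, there are two online mechanisms that add input-independent noise and satisfy the following. For every $\beta\in(0,1)$, with probability at least $1-\beta$, the error of the $j$-th output is, for all $j$,*

- *$O(\epsilon^{-1}d\ln^2(8dj/\beta))$ for the Laplace version, which is $\epsilon$-dp;*
- *$O(\epsilon^{-1}\sqrt d\ln^{3/2}(8dj/\beta))$ for the Gaussian version, which is $\epsilon^2$-zCDP even if the inputs and the position of the change are chosen adaptively.*

The Gaussian version splits the indices into blocks $[2^r,2^{r+1})$. Per coordinate, it adds noise of variance $4d/\epsilon^2$ to each block total and of variance $4d(r+1)/\epsilon^2$ to each dyadic sum inside block $r$. Integrating over $\beta$ gives bounds $\mathrm{err}(j)$ of the displayed forms with $\beta=1$.

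**Fact 2 ([HL26, Theorem 1]).** *Let $0\le\epsilon\le1$, $0\le\delta\le1/4$ and $\eta=\max\{\epsilon,\delta\}$, and let $n\eta$ exceed an absolute constant. Every $(\epsilon,\delta)$-dp mechanism for the prefix sums of $n$ bits has, on some input, expected error*
$$\Omega\left(\eta^{-1}\ln^{3/2}(n\eta)\sqrt{1+\min\{\ln(n\eta),\ln(\eta/\delta)\}}\right).$$

## 4 Threshold Monitoring Parameterized in the Number of Bursts

Mechanism 1 receives at most $T$ counts $z_1,z_2,\ldots\in\mathbb N$ and raises *alarms*. Two inputs are neighbors if they differ by $1$ in one count. The mechanism should raise few alarms and should not let a large total accumulate between them. It has two parts.

The first part is a *timer* driven by nonnegative scores. It adds up the exponentials of the running score and compares the sum with a random threshold. The same sum appears in the sparse vector technique with Gumbel noise [CNN23, Dur23]. We spread the logarithm of the threshold over a range of width $\Theta(L)$, which costs only a constant factor in accuracy. In return, changing a score by $s$ moves only $s/L$ of the probability mass. This motivates the following notion.

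**Definition 4.** Distributions $P,Q$ are *$s$-near* if every event $A$ satisfies
$$e^{-s}P(A)\le Q(A)\le e^sP(A)\qquad\text{and}\qquad|P(A)-Q(A)|\le s/L.$$

The second part converts counts into scores. A count $z$ should earn a score of about $w^{-1}(z)$, which can be much larger than $z$. We reach this score through randomized jumps. The next lemma, which is in the spirit of amplification by subsampling [BBG18], supplies their probabilities.

**Lemma 4.1 (Interpolation).** *For $s>0$ and an integer $n\ge1$, there are numbers $0=\theta_0\le\dots\le\theta_n=1$, depending only on $s,n,I,L$, with the following property. For all $s$-near $P,Q$, consecutive mixtures $(1-\theta_l)P+\theta_lQ$ are at distance at most $2w(s)/n$.*

For $j\ge0$, let $s_j=w^{-1}(2^j)$, and let $\theta_{j,0},\dots,\theta_{j,2^j}$ be the numbers of Lemma 4.1 for $s=s_j$ and $n=2^j$.

**Mechanism 1 (Monitor).**

1. Set $r=0$ and $c_0=0$. Let $\tau_0,\dots,\tau_{T-1}$ be independent with density
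$$f(y)=\frac{\exp(-\mathrm{dist}(y,[8L,16L]))}{8L+2}.$$
2. On receiving $z_i$:
   - Write $z_i=2^j-1+l$ with $0\le l<2^j$.
   - Set the score $S_i$ to $s_0+\dots+s_{j-1}$, and add $s_j$ to it with probability $\theta_{j,l}$. Set $c_i=c_{i-1}+S_i$.
   - If $\sum_{u=r+1}^ie^{c_u-c_r}\ge e^{\tau_r}$, raise an alarm and set $r=i$.

We call $0$ and the alarm times *restarts*. A *quiet stretch* is a range of steps $r+1,\dots,i$ that follows a restart $r$ and contains no alarm.

The restarts need care, because parallel composition of continual mechanisms can fail when privacy is not pure [HSV24]. We therefore analyze the entire sequence of alarms directly.

**Theorem 5.** *Mechanism 1 is $2$-private. Suppose that $N$ counts are nonzero, and let $U$ be the largest total count of a quiet stretch. Then the expected number of alarms is at most $N+1$, and $\mathbb EU\le8\Lambda(K)(N/K+54)$ for every integer $K\ge1$.*

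The proofs are in Appendix A.

## 5 Histogram with Few Fluctuations

Mechanism 2 predicts that each row equals a vector $\mathit{mode}$. It divides time into windows of equal length and reports to the monitor how many rows of each window were mispredicted. An alarm sends the accumulated prediction error to the black box.

The mode is updated by a separate test at the end of each window. This test never reads the alarms, so the components can be analyzed one after another. Its acceptance probability grows as fast as privacy permits, as in private partition selection [DVGM22]. Set
$$W=\lfloor w(L)+4\,\mathrm{err}(1)\rfloor+1,\qquad\pi(z)=\min\{1/2,\ \Gamma_z(1/T)\}.$$

**Mechanism 2 (Histogram).**

1. Start Mechanism 1 and a main copy of $H$. Set the vectors $\mathit{mode},\mathit{pred},\mathit{res},H_{\rm out}$ and the count $z$ to zero.
2. On receiving $x^t$, add $\mathit{mode}$ to $\mathit{pred}$ and add $x^t-\mathit{mode}$ to $\mathit{res}$. If $x^t\ne\mathit{mode}$, increase $z$ by $1$.
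3. If $W$ divides $t$:
   - Send $z$ to Mechanism 1. On an alarm, insert $\mathit{res}$ into the main copy of $H$, store its output in $H_{\rm out}$, and reset $\mathit{res}$ to zero.
   - With probability $\pi(z)$, give the sum of the last $W$ rows to a fresh copy of $H$. Divide its output by $W$, and let $\mathit{mode}$ be the nearest point of $\{-1,0,1\}^d$.
   - Reset $z$ to zero.
4. Output $\mathit{pred}+H_{\rm out}$ and return to step 2.

In expectation, only $O(K)$ windows contain a misprediction. Theorem 5 then bounds both the number of insertions into $H$ and the error accumulated between them. Appendix B turns this into a proof of Theorem 2.

## 6 Histogram Queries with Small Output

For a nonlinear query, one changed row can affect the query by different amounts at different later times. Mechanism 3 absorbs this effect in a hidden Gaussian shift of the histogram.

Extend each query $q_k$ to a $1$-Lipschitz function on $\mathbb R^d$, and let $H$ be the Gaussian mechanism of Fact 1. For a sufficiently large constant $C$, set
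$$\nu=L^{1/3},\qquad\lambda=\epsilon\sqrt{\ln(e\nu)},\qquad y_0=2L+\ln\frac4\beta,\qquad a_j=\frac{C\sqrt d}{\epsilon}\ln^{3/2}\frac{8dj}\beta .$$

**Mechanism 3 (Queries).** Let $\hat h$ be the latest output of $H$, initially zero. At the end of every time step, publish $q_1(\hat h),\dots,q_m(\hat h)$. Process the intervals $j=1,2,\dots$ as follows.

1. Draw $\gamma_j\in\mathbb R^d$ with independent Gaussian coordinates of mean $0$ and variance $d/\epsilon^2$. Draw $\tau_j$ with density $\min\{e^{y-y_0},e^{-(y-y_0)/\nu}\}/(1+\nu)$.
2. At time $t$, let $u^t$ be the sum of the rows of the interval so far, and set
$$c_t=\lambda\Big(\max_k\big[q_k(\hat h+u^t+\gamma_j)-q_k(\hat h)\big]-4a_j\Big).$$
3. As soon as the sum of $e^{c_t}$ over the interval reaches $e^{\tau_j}$, close the interval, insert $u^t$ into $H$, and update $\hat h$.

The gain comes from the slope $\lambda$, which exceeds $\epsilon$ by a factor of order $\sqrt{\log\log T}$. Appendix C shows that Mechanism 3, run with $\epsilon$ divided by a constant, satisfies Theorem 4.

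## 7 Extension to the Standard Privacy Definitions

The next two lemmas are proved in Appendix E. In both, $I$ is the rate in a row of Table 1, $\delta\le\epsilon$, and $\epsilon$ is below an absolute constant.

**Lemma 7.1.** *A mechanism satisfying the privacy definition of the row is $6$-private for $I$. Conversely, for an absolute constant $C$, a mechanism that is $1$-private for $I/C$ satisfies that definition.*

**Lemma 7.2.** *$\Lambda(K)=\Theta(Z/\epsilon)$ for all $K\ge1$.*

*Proof of Theorem 1.* Multiplying $I$ by a constant multiplies $\epsilon$ and $\delta$ by that constant and leaves $Z$ unchanged.

For the upper bounds, apply Theorem 2 to the rate $I/(5C)$. By Lemma 7.1, the following versions of Fact 1 are valid black boxes once their parameters are divided by a constant:

- the Laplace version, in the first two rows;
- the Gaussian version, in the last two rows;
- the Gaussian version with parameter $\epsilon'=\epsilon/\sqrt{\ln(e\epsilon/\delta)}$, in the second row.

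For the last item, note that $\epsilon'p\sqrt{\ln(e/p)}$ is at most $\epsilon p$ when $p\ge\delta/\epsilon$, and by monotonicity at most $\delta$ when $p\le\delta/\epsilon$. Together with Lemma 7.2, these choices give all the upper bounds. For part 1 in the second row, take the better of the two black boxes.

The lower bound $\Omega(Z/\epsilon)$ follows from Theorem 3 for the rate $6I$, with all columns but one set to zero. The hypothesis holds because $w(L)=O(L/\epsilon)\le T^{1/4}$ for $T\ge T_0$.

It remains to prove $\Omega(D/\epsilon)$. For bounded $K$ we have $D=O(Z)$, so assume that $K$ is large. Let $n=\min\{K,\lfloor\sqrt T\rfloor\}$ and $g=\lfloor1/(24\epsilon)\rfloor$. Repeat each of $n$ input bits $g$ times and pad with zeros. The resulting stream fits in $T$ steps and has at most $K$ fluctuations. Dividing the outputs by $g$ gives a mechanism for $n$ bits whose error is smaller by a factor of $g$.

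In the first two rows, group privacy makes this mechanism $(2g\epsilon,2g\delta)$-dp, with $\delta=0$ in the first row. In the last two rows, $I\le\epsilon$, so Lemma 7.1 bounds the total variation distance between neighbors by $6\epsilon$. The new mechanism is then $(0,1/4)$-dp. In each case, Fact 2 shows that its error is $\Omega(D)$. ∎

## 8 Conclusion

Under pure privacy, the horizon term of [HSS23] is optimal and does not depend on the number of fluctuations. Under the three relaxations considered here, the optimal term grows with $K$ until it reaches order $1/I(1/\ln T)$. This limit is determined by how well the definition protects events of probability $1/\ln T$. For concentrated and Rényi privacy it is $o(\log T)/\epsilon$.

## 9 Future Directions

We have assumed that $T$ is known and that the stream is fixed in advance. It would be useful to remove both assumptions. We have also left the dense term for $d>1$ to the black box, and we have not optimized constants. Under Gaussian differential privacy, the leading constant of the horizon term would show how long a stream must be before the improvement matters in practice.

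## References

- [AD22] J. Awan, J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. NeurIPS 2022.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
- [CNN23] A. Chaturvedi, H. Nguyen, T. Nguyen. Streaming submodular maximization with differential privacy. ICML 2023.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
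- [DMRST22] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DNRR15] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
- [DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
- [Dur23] D. Durfee. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.
- [DVGM22] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs 2022.
- [HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, version of November 2026.
- [HSS23] M. Henzinger, A. R. Sricharan, T. A. Steiner. Differentially private continual release of histograms and related queries. arXiv:2302.11341.
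- [HSV24] M. Henzinger, R. Safavi, S. Vadhan. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299.
- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- [Mir17] I. Mironov. Rényi differential privacy. CSF 2017.

## A Threshold Monitoring Parameterized in the Number of Bursts

Let $r$ be the last restart before step $i$. The sum tested at step $i$ has at most $T$ terms, and its last term is the largest. Hence
$$\text{alarm at }i\ \Rightarrow\ c_i-c_r\ge\tau_r-L,\qquad\quad\text{no alarm at }i\ \Rightarrow\ c_i-c_r<\tau_r.\tag{1}$$

### A.1 Privacy

*Proof of Lemma 4.1.* Put $v=s/L$, $\eta=1/(e^s-1)$ and $\bar\theta=\min\{\theta,1-\theta\}$, and define
$$\psi(\theta)=\frac{v}{I(v(\eta+\bar\theta))}.$$
Fix an event with probabilities $p$ and $q$ under $P$ and $Q$. Let $u=|p-q|\le v$, where we may assume $u>0$, and let $p_\theta=(1-\theta)p+\theta q$.

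The ratio bound gives $\min\{p,q\}\ge\eta u$, and therefore $p_\theta\ge u(\eta+\bar\theta)$. The complementary event gives the same lower bound for $1-p_\theta$. Since $y/I(y)$ is nondecreasing, for $\theta'\le\theta''$ we obtain
$$\Delta(p_{\theta'},p_{\theta''})\le\int_{\theta'}^{\theta''}\frac{u\,d\theta}{I(u(\eta+\bar\theta))}\le\int_{\theta'}^{\theta''}\psi(\theta)\,d\theta .$$
Moreover, $e^{-s}\le s\eta\le1$, so
$$\int_0^1\psi(\theta)\,d\theta=2\int_{v\eta}^{v\eta+v/2}\frac{dp}{I(p)}\le2w(s).$$
Choose the $\theta_l$ to split this integral into $n$ equal parts. ∎

This proof, and the concavity of $w$, remain valid with any positive number in place of $L$.

**Lemma A.1.** *Fix all scores, and then increase one score $S_{i^*}$ by $s$. The distributions of the set of alarms before and after the increase are $s$-near.*

*Proof.* For $r<i^*$, let $b_r=\sum_{r<u<i^*}e^{c_u-c_r}$. A timer started at $r$ is still running at step $i^*$ exactly when $e^{\tau_r}>b_r$. On this event, the variable $\zeta=\ln(e^{\tau_r}-b_r)$ has the sub-probability density
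$$h_r(\zeta)=f(y)\,e^{\zeta-y},\qquad\text{where }y=\ln(e^\zeta+b_r).$$
The function $\ln f(y)-y$ is concave with slopes in $[-2,0]$. The function $y(\zeta)$ is convex with slopes in $[0,1]$. Thus $\ln h_r$ is concave and $1$-Lipschitz. In particular, the superlevel sets of $h_r$ are intervals, and integrating over the levels gives
$$\tfrac12\int|h_r(\zeta+s)-h_r(\zeta)|\,d\zeta\le s\sup h_r.\tag{2}$$

Consider a possible set $F$ of alarms before step $i^*$, with last restart $r$. Let $\pi_F$ be the probability that the alarms up to step $r$ are exactly $F$. Every term that the running timer adds from step $i^*$ onward contains the factor $e^{S_{i^*}}$, and later timers do not involve $S_{i^*}$. The future alarms therefore depend on $\tau_r$ and $S_{i^*}$ only through $\zeta-S_{i^*}$. Consequently, the probabilities of any event before and after the increase can be written as
$$\sum_F\pi_F\int h_r(\zeta)\,\kappa_F(\zeta)\,d\zeta\qquad\text{and}\qquad\sum_F\pi_F\int h_r(\zeta+s)\,\kappa_F(\zeta)\,d\zeta,$$
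with the same functions $\kappa_F$ taking values in $[0,1]$.

The Lipschitz property gives the ratio bound. By (2), the additive bound follows once we show that
$$\sum_{r<i^*}\Pr[r\text{ is a restart}]\cdot\sup h_r\le1/L.\tag{3}$$
Call $r$ *recent* if $c_{i^*-1}-c_r\le17L$. If $r$ is not recent, then $b_r>e^{17L}$, so $\sup h_r\le e^{-L}/(8L)$. There are at most $T$ such indices, and together they contribute at most $1/(8L)$.

At most three recent restarts $r$ have $\tau_r\ge8L$. Indeed, each of them except the last is followed by an alarm before step $i^*$, and by (1) the cumulative score grows by at least $7L$ up to that alarm. The event $\tau_r\ge8L$ has probability at least $1/2$ and is independent of whether $r$ is a restart. The expected number of recent restarts is thus at most $6$. Since $\sup h_r\le1/(8L)$, they contribute at most $6/(8L)$. This proves (3). ∎

Now consider neighboring inputs in which one count takes the values $2^j-1+l$ and $2^j+l$, where $0\le l<2^j$. Condition on all other scores. Let $P$ and $Q$ be the distributions of the alarms when the remaining score is $s_0+\dots+s_{j-1}$ and $s_0+\dots+s_j$, respectively. By Lemma A.1, they are $s_j$-near.

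The two inputs produce the mixtures of $P$ and $Q$ with weights $\theta_{j,l}$ and $\theta_{j,l+1}$. This includes the case $l+1=2^j$, because $\theta_{j,2^j}=1$ and $\theta_{j+1,0}=0$. By Lemma 4.1, their distance is at most $2w(s_j)/2^j=2$. Lemma 3.1 removes the conditioning, so Mechanism 1 is $2$-private.

### A.2 Accuracy

A zero count has score zero. By (1), an alarm whose threshold exceeds $L$ requires a nonzero count since the last restart. The expected number of thresholds that are at most $L$ is at most $Te^{-7L}\le1$. This gives the bound $N+1$.

A nonzero count $z_i=2^j-1+l$ has $j\ge1$, $z_i<2^{j+1}$ and $S_i\ge s_{j-1}$. Hence
$$S_i\ge s_0\qquad\text{and}\qquad z_i\le4w(S_i).\tag{4}$$

Let $\tau^*=\max\{0,\tau_0,\dots,\tau_{T-1}\}$. A union bound gives $\Pr[\tau^*>17L+y]\le e^{-y}$ for $y\ge0$, so $\mathbb E\tau^*\le18L$.

Let $k=\min\{K,\lfloor L/s_0\rfloor\}$. By Lemma 3.2, $s_0\le L/8$, so $k\ge1$. We have $w(L/k)\ge w(s_0)=1$, and hence $k\,w(L/k)\le2\Lambda(K)$.

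By (1), the scores of a quiet stretch sum to at most $\tau^*$. By (4), its number $N'$ of nonzero counts satisfies
$$N'\le\min\{N,\ \tau^*/s_0\}\le k\,(N/K+2\tau^*/L),$$
as one checks separately for the two possible values of $k$. Concavity gives $w(S)\le w(L/k)(1+kS/L)$ for all $S\ge0$. Summing (4) over the nonzero counts of the stretch bounds its total count by
$$4w(L/k)\,(N'+k\tau^*/L)\le8\Lambda(K)\,(N/K+3\tau^*/L).$$
The right-hand side is the same for all stretches. Taking expectations completes the proof of Theorem 5. ∎

## B Histogram with Few Fluctuations

### B.1 Privacy

The output of Mechanism 2 is determined by the sequence of modes, the alarms, and the outputs of the main copy of $H$. We treat them in this order, for two streams that differ in one row of window $i$.

1. The modes do not depend on the other two components. Condition on the modes used up to and including window $i$. The count of that window changes by at most $1$, and $\Delta(\pi(z),\pi(z+1))\le1$. The fresh copy of $H$ adds distance at most $1$. All later modes are a post-processing of the next one. The sequence of modes is therefore $2$-private.
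2. Given all modes, the inputs to the monitor are fixed sequences that are equal or neighboring. By Theorem 5, the alarms add distance at most $2$.
3. Given the modes and the alarms, the inputs to the main copy of $H$ differ in at most one vector, by at most $2$ in $\ell_\infty$. Its outputs add distance at most $1$.

By Lemma 3.1, the mechanism is $5$-private.

### B.2 Accuracy

**Lemma B.1.** *On a stream with at most $K$ fluctuations, where $K\ge1$, the number $N$ of nonzero counts sent to the monitor satisfies $\mathbb EN\le13K$.*

*Proof.* At most $K$ windows contain two different rows. Call a complete window *stale* if its rows all equal a vector $v$ different from the current mode. Call it *repaired* if, in addition, the next mode is $v$.

A stale window has count $W$. Since $\Delta(1/T,1/2)\le w(L)\le W$, we have $\pi(W)=1/2$. By Markov's inequality, the fresh copy of $H$ has error less than $W/2$ with probability at least $1/2$, and rounding then returns $v$. Given the past, a stale window is thus repaired with probability at least $1/4$.

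Consider two consecutive repaired windows with no fluctuation between them. The mode is correct after the first and incorrect at the second. It must have changed at the end of an intermediate window with count zero. Since $\pi(0)=1/T$, the expected total number of such changes is at most $1$.

The expected number of repaired windows is therefore at most $K+2$. It follows that $\mathbb EN\le K+4(K+2)\le13K$. ∎

At any time, the error is at most the error of $H_{\rm out}$ plus $\|\mathit{res}\|_\infty$. The mispredictions since the last alarm lie in one quiet stretch and the current window, and each contributes at most $2$. Hence $\|\mathit{res}\|_\infty\le2U+2W$.

Let $J$ be the number of alarms. Apply Theorem 5 conditionally on the modes, and then Lemma B.1. This gives $\mathbb EU=O(\Lambda(K))$ and $\mathbb EJ\le14K$.

The inputs to the main copy of $H$ are independent of its coins. Its expected largest error is thus at most $\mathbb E[\mathrm{err}(K)(1+J/K)]\le15\,\mathrm{err}(K)$. Finally, $W=O(\Lambda(K)+\mathrm{err}(K))$ by Lemma 3.2. This proves Theorem 2. ∎

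## C Histogram Queries with Small Output

### C.1 Privacy

We use the zCDP rate $I(p)=\epsilon p\sqrt{\ln(e/p)}$. Note that $\nu\ge2$ and $\lambda/\nu=I(1/\nu)\le\epsilon$.

**Lemma C.1.** *Let $x,x'$ differ at time $t^*$. Fix the start of an interval, its index and its vector $\hat h$. Condition on the interval not being closed before $t^*$. Then the distributions of its closing time on $x$ and $x'$ are at distance at most $18$.*

*Proof.* We drop the index $j$. Let $G(b)=\Pr[e^\tau>b]$, and let $g$ be the density of $e^\tau$. The hazard rate of $\tau$ is at most $1/\nu$, and its log-density is $1$-Lipschitz. As functions of $\ln b$, therefore, $\ln G(b)$ has slopes in $[-1/\nu,0]$ and $\ln g(b)$ has slopes in $[-2,0]$.

Let $b(\gamma)$ be the sum of $e^{c_t}$ over the times $t<t^*$ of the interval. Either $b$ is identically zero, or $\ln b$ is $\lambda$-Lipschitz in $\ell_\infty$. In both cases, $V(\gamma)=\ln G(b(\gamma))$ is $\epsilon$-Lipschitz.

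Under the conditioning, $\gamma$ has a density $\psi$ proportional to $\mu e^V$, where $\mu$ is its Gaussian density. Given $\gamma$, the variable $R=e^\tau-b(\gamma)$ has density $g(R+b(\gamma))/G(b(\gamma))$ on $(0,\infty)$. The closing time is a function of $(\gamma+x^{t^*},R)$, and this function is the same for both streams. It suffices to compare the distributions of $(\gamma,R)$ and $(\gamma+v,R)$ for $\|v\|_\infty\le1$.

*The first component.* For $\alpha>1$,
$$\mu(\gamma-v)^\alpha\mu(\gamma)^{1-\alpha}\le e^{\alpha(\alpha-1)\epsilon^2/2}\,\mu(\gamma-\alpha v),$$
$$\alpha V(\gamma-v)-(\alpha-1)V(\gamma)\le V(\gamma-\alpha v)+2(\alpha-1)\epsilon .$$
Integration gives $D_\alpha(\psi(\cdot-v)\Vert\psi)\le\alpha\epsilon^2/2+2\epsilon$. Replacing $v$ by $-v$ and translating gives the reverse direction. By Lemma E.1 below, the first components are at distance at most $10$.

*The second component.* Given the value of the first component, the two densities of $R$ have parameters $b\le b'\le e^\lambda b$. They satisfy
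$$e^{-2\lambda}\le\frac{g(R+b')/G(b')}{g(R+b)/G(b)}\le e^{\lambda/\nu}.$$
The upper bound implies that their total variation distance is at most $1-e^{-\lambda/\nu}\le\lambda/\nu$. They are therefore $2\lambda$-near, with $\nu$ in place of $L$. With the same replacement in $w$, Lemma 4.1 for $n=1$ bounds their distance by
$$2w(2\lambda)\le4\lambda w'(0)=\frac{8\lambda}{\nu I(1/\nu)}=8.$$
Lemma 3.1 now gives the claim. ∎

We finish with the hybrid argument of [HSS23]. Let $M(x,x')$ be the distribution of the closing times and the outputs of $H$ when the closing rule reads $x$, but $H$ receives the interval sums of $x'$.

To compare $M(x,x)$ with $M(x,x')$, view the closing rule as an adaptive adversary against $H$. Only the sum of the interval containing $t^*$ changes. Fact 1 and Lemma 7.1 give distance at most $6$.

To compare $M(x,x')$ with $M(x',x')$, condition on all the noise of $H$ and on the set of closing times before $t^*$. These have the same joint distribution in both runs. By Lemma C.1, the next closing time has distance at most $18$. Everything afterward is the same randomized function of that time in both runs.

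Mechanism 3 is thus $24$-private. By Lemma 7.1, dividing $\epsilon$ by a constant makes it $\epsilon^2$-zCDP.

### C.2 Accuracy

With probability at least $1-\beta/2$, for every $j$, the estimate $\hat h$ used in interval $j$ has error at most $a_j$ at the start of that interval, and $\|\gamma_j\|_\infty\le a_j$. With probability at least $1-\beta/2$, we have $L<\tau_j\le y_0+\nu\ln(8j^2/\beta)$ for all $j\le T$. Assume that both events occur.

Let $h$ be the true histogram at the start of interval $j$, and let $E_t=\max_k[q_k(h+u^t)-q_k(h)]$. The Lipschitz property gives
$$|c_t/\lambda+4a_j-E_t|\le3a_j .$$

If the interval is closed, then some time $t$ in it has $c_t\ge\tau_j-L>0$, and hence $E_t>a_j\ge1$. By monotonicity, $\sum_kq_k$ grows by at least $1$ in every closed interval. All interval indices are therefore at most $mq^*+1$.

If the interval is not closed at time $t$, then $c_t<\tau_j$. The error at that time is at most $E_t+a_j\le8a_j+\tau_j/\lambda$. At a closing time, the error is at most $a_{j+1}$.

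Finally, $L^{1/3}y\le L+y^{3/2}$ for $y\ge0$, so $\tau_j=O(L+\ln^{3/2}(8j/\beta))$. Since $\lambda=\Omega(\epsilon\sqrt{\ln L})$, Theorem 4 follows. ∎

## D An $\Omega(\Lambda(K))$ Lower Bound for Continual Counting

**Lemma D.1.** *Let $s\ge1$, and let $k,r$ be positive integers with $ks\le L/8$ and $r\le\min\{w(s),T^{1/4}\}$. Every $1$-private counting mechanism has error at least $kr/2$ with probability at least $3/8$ on some binary stream with at most $2k-1$ fluctuations.*

*Proof.* Let $\sigma$ be the first time at which the output is at least $kr/2$, or $\infty$ if there is none. Put $B_1=\lceil Le^s\rceil$, and $B_j=\lceil(1+s)e^s\rceil$ for $2\le j\le k$. Then $B_1+1\le Le^{3s}$ and $B_j+1\le e^{3s}$. Since $L\le T^{3/8}$,
$$r\prod_{j=1}^k(B_j+1)\le rLe^{3ks}\le T.$$
Let $J_0$ be the initial time interval of length $r\prod_j(B_j+1)$, and let $y_0$ be the zero stream.

For $j=1,\dots,k$, cut $J_{j-1}$ into $B_j+1$ equal pieces. Among the pieces other than the first, let $J_j$ be one that is least likely to contain $\sigma$ on input $y_{j-1}$. Obtain $y_j$ from $y_{j-1}$ by setting the first $r$ entries of $J_j$ to one. All earlier ones lie before $J_j$, because the first piece was excluded.

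Let $p_j=\Pr_{y_j}[\sigma\in J_j]$. We claim that $p_j\le(1+s)/L$ for $j\ge1$. Using $p_0\le1$ for $j=1$, and induction for $j\ge2$,
$$\Pr_{y_{j-1}}[\sigma\in J_j]\le p_{j-1}/B_j\le e^{-s}/L.$$
The streams $y_{j-1}$ and $y_j$ differ in $r$ entries, so their output distributions are at distance at most $r$. Since $(1+s)/L\le1/4$, we have $\Delta(e^{-s}/L,(1+s)/L)=w(s)\ge r$. The claim follows.

Obtain $y$ from $y_k$ by setting all entries after $J_k$ to one. Since $|J_k|=r$, the last run of ones extends to the end of the stream, and $y$ has at most $2k-1$ fluctuations.

Every time up to $\max J_k$ lies either in $J_k$ or, for some $j<k$, in the part of $J_j$ that precedes $J_{j+1}$. Up to the end of that part, $y$ agrees with $y_j$. The mechanism is online, so
$$\Pr_y[\sigma\le\max J_k]\le\sum_{j=0}^kp_j\le p_0+\frac{k(1+s)}L\le p_0+\frac14 .$$

On $y_0$, the error is at least $kr/2$ with probability at least $p_0$. On $y$, the true count at time $\max J_k$ is $kr$, so the error is at least $kr/2$ with probability at least $3/4-p_0$. One of these probabilities is at least $3/8$. ∎

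*Proof of Theorem 3.* Let $k_0$ attain the maximum defining $\Lambda=\Lambda(K)$, and let $k_1$ be the point of $[8,L]$ nearest to $k_0$. Choose
$$s=L/k_1,\qquad k=\lfloor k_1/8\rfloor,\qquad r=\lfloor w(s)\rfloor .$$
Then $s\ge1$, $ks\le L/8$, $2k-1\le K$ and $r\le w(L)\le T^{1/4}$. We also have $r\ge1$. If $k_0<8$, this follows from $w(L/8)\ge1$. Otherwise it follows from $w(s)\ge w(L/k_0)\ge1$. Lemma D.1 thus applies, and $kr\ge k_1w(L/k_1)/32$.

If $k_0\le L$, then $k_1\ge k_0$, and $k_1w(L/k_1)\ge\Lambda$ by Lemma 3.2. If $k_0>L$, then
$$k_1w(L/k_1)=Lw(1)\ge\frac{1-1/e}{I(1/L)}\ge\frac\Lambda4,$$
again by Lemma 3.2. In both cases $kr/2\ge\Lambda/256$. ∎

The error bound of Lemma D.1 also holds with $y_k$ in place of $y$. That stream contains only $kr\le1/I(1/L)$ ones. Taking $K\ge L$ and six times the zCDP rate gives the remark after Theorem 4.

## E Proofs for the Standard Privacy Definitions

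The conversions below use standard arguments, which we include for completeness.

The part of the integral $\Delta$ that lies above $1/2$ is the part below $1/2$ for the complementary event. Under hypotheses that are symmetric in $P$ and $Q$, we can therefore prove $\Delta(P,Q)\le2a$ by showing that $\Delta(p,q)\le a$ whenever
$$p=P(A)<q\le\min\{Q(A),1/2\}.$$
For such $p,q$, monotonicity of $y/I(y)$ gives
$$\Delta(p,q)\le\frac q{I(q)}\ln\frac qp.\tag{5}$$
If $D_\alpha(Q\Vert P)\le B$, Hölder's inequality gives $q\le(e^Bp)^{1-1/\alpha}$, that is,
$$\ln\frac qp\le B+\frac{\ln(1/q)}{\alpha-1}.\tag{6}$$

**Lemma E.1.** *Let $c\ge0$. If $D_\alpha\le\alpha\epsilon^2+c\epsilon$ in both directions for all $\alpha>1$, then $\Delta(P,Q)\le6+2c$ for the zCDP rate.*

*Proof.* Put $\ell=\ln(e/q)$ and $\alpha=1+\sqrt\ell/\epsilon$. Then (6) gives $\ln(q/p)\le(3+c)\epsilon\sqrt\ell$, and (5) gives $\Delta(p,q)\le3+c$. ∎

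### E.1 Proof of Lemma 7.1

*Pure and approximate privacy.* If $q\le e^\epsilon p+\delta$, then $\epsilon q+\delta\le e^\epsilon(\epsilon p+\delta)$. For $p<q\le1/2$, the latter inequality says that $\Delta(p,q)\le1$. Conversely, for any $p<q$, the bound $\Delta(p,q)\le1$ implies the latter inequality, and hence $q\le e^\epsilon p+2\delta$. So $C=2$ suffices in these rows.

*Concentrated and Rényi privacy.* The forward direction for zCDP is Lemma E.1. For Rényi privacy, (6) gives $\ln(q/p)\le2\epsilon\ln(e/q)$, and (5) gives $\Delta(p,q)\le2$.

For the converse, write the rate as $\epsilon p\ln^\kappa(e/p)$ with $\kappa\in\{1/2,1\}$, and suppose that $\Delta(P,Q)\le1$. Since $\Delta(0,q)=\infty$ for $q>0$, the two distributions have the same null sets. Let $X=\ln(dQ/dP)$.

For $y>0$ with $q=Q(X>y)>0$, put $\ell=\ln(e/q)$. We have $P(X>y)\le e^{-y}q$, so
$$1\ge\Delta(e^{-y}q,q)\ge\frac y{\epsilon(\ell+y)^\kappa}\ge\frac y{\epsilon(\ell^\kappa+y)} .$$
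Thus $y\le2\epsilon\ell^\kappa$. By symmetry, the resulting tail bound also holds for $P(X<-y)$, which is at least $Q(X<-y)$. Under $Q$, therefore, $|X|$ is stochastically dominated by $2\epsilon Y^\kappa$, where $Y-2$ is a standard exponential variable.

We have $2\epsilon|u|Y^\kappa\le Y/2+2\epsilon^2u^2$ for all real $u$ if $\kappa=1/2$, and for $|u|\le1/(4\epsilon)$ if $\kappa=1$. For these $u$, the inequality $e^y\le1+y+y^2e^{|y|}/2$ gives
$$\mathbb E_Qe^{uX}\le1+u\,\mathbb E_QX+O(\epsilon^2u^2)\,e^{2\epsilon^2u^2}.$$
At $u=-1$ the left-hand side equals $1$, so $\mathbb E_QX=O(\epsilon^2)$. Taking $u=\alpha-1$ then gives $D_\alpha(Q\Vert P)=O(\epsilon^2\alpha)$. This holds for all $\alpha>1$ if $\kappa=1/2$, and for $\alpha\le1/(4\epsilon)$ if $\kappa=1$. Replacing $\epsilon$ by $\epsilon/C$ completes the proof. ∎

### E.2 Proof of Lemma 7.2

We write $\asymp$ for equality up to constant factors.

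*Pure and approximate privacy.* Read $\epsilon/\delta$ as $\infty$ in the pure case. Let $1\le k\le L$ and $s=L/k$. On the range of integration, $I(p)\asymp\epsilon p+\delta$. Hence
$$w(s)\asymp\frac1\epsilon\ln\left(1+\frac{(1+s-e^{-s})/L}{e^{-s}/L+\delta/\epsilon}\right)\asymp\frac1\epsilon\min\left\{\frac Lk,\ \ln\Big(1+\frac\epsilon{k\delta}\Big)\right\}.$$
The second step uses that the inner fraction is $\asymp\min\{se^s,\epsilon/(k\delta)\}$. In these rows, set $k^*=\lfloor\min\{L,\epsilon/\delta\}\rfloor$.

*Concentrated and Rényi privacy.* Let $\ell_0=\ln(eL)$ and $0<s\le L$. Split the integral defining $w(s)$ at $p=1/L$, into a lower part $w_1(s)$ and an upper part $w_2(s)$. Substituting $\ell=\ln(e/p)$ gives
$$w_1(s)=\frac1\epsilon\int_{\ell_0}^{\ell_0+s}\frac{d\ell}{\ell^\kappa}\asymp\begin{cases}s/(\epsilon\sqrt{\ell_0+s})&\text{if }\kappa=1/2,\\[2pt]\ln(1+s/\ell_0)/\epsilon&\text{if }\kappa=1.\end{cases}$$

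If $s\le\sqrt L$, then $\ln(e/p)\asymp\ell_0$ on the upper part. Thus $w_2(s)=O(\ln(1+s)/(\epsilon\ell_0^\kappa))$, which is $O(w_1(s))$ because $\ln(1+s)\le\min\{s,\ell_0\}$. If $s>\sqrt L$, then $w_2(s)=O(\ell_0/\epsilon)=O(w_1(\sqrt L))$. In both cases $w(s)\asymp w_1(s)$. In these rows, set $k^*=\lfloor L/\ell_0\rfloor$.

*All rows.* For $K\le k^*$, the estimates above give $K\,w(L/K)\asymp Z/\epsilon$ and $w(L/K)=\Omega(1/\epsilon)$. For small $\epsilon$, the floor in the definition of $\Lambda$ then loses at most a factor of $2$. Lemma 3.2 gives $\Lambda(K)\asymp Z/\epsilon$.

At $K=k^*$, both sides are $\asymp1/I(1/L)$. Both are nondecreasing in $K$, and both are $O(1/I(1/L))$ for all $K$. The estimate therefore holds for $K>k^*$ as well. ∎
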